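# Learning Latent Priors by Score Matching: A Dynamical Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** An identifiable latent variable model is useful only if training finds the parameters that the data determine. The NF-iVAE of Lu et al. (2021) has an unnormalized prior with ReLU sufficient statistics, trained by score matching against the current posterior. We ask for which data-generating models this rule can be trusted whatever the statistics are. For injective ReLU decoders with Gaussian noise, infinite data and an exact encoder, we give a complete answer. If the decoder is affine, the true prior is Gaussian and an explicit matrix is positive semidefinite, then the distance to the true parameter never increases. If the matrix is positive definite, training converges globally for all ReLU statistics, even where likelihood ascent is trapped. If any of the three conditions fails, a single ReLU statistic makes the truth repelling, however small the noise. For general decoders and at least two latent variables, we also show that training can approximate any vector field vanishing at the truth, after a change to the model that barely alters its likelihood. Finally, we show that the instability survives joint training of the decoder and the prior.

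## 1 Introduction

Representation learning methods are often justified in two stages. One first proves that the distribution of the data determines the latent variables. One then appeals to the consistency of maximum likelihood. The second stage needs care when the algorithm does not maximize a likelihood.

Invariant Causal Representation Learning (iCaRL; Lu et al., 2021) is such a case. To allow dependent latent variables, it adds the outputs of a ReLU network to the sufficient statistics of the prior. This makes the normalizing constant intractable. The encoder and decoder are therefore trained on the evidence lower bound and the prior by score matching, with gradients stopped between the two losses. Theorem 2 of that paper treats the combination as maximum likelihood, on the ground that the score matching term reaches zero. As we note in Section 2.2, this term is positive at the truth. What the procedure computes is a zero of a vector field, which need not be a gradient.

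The true parameter is always such a zero. Since the ReLU network is meant to be arbitrary, a natural question follows:

> For which decoders and true priors is this zero stable, whatever ReLU statistics are used?

Our contributions are the following: (1) For affine decoders and Gaussian true priors, we prove an exact identity that gives global convergence under an explicit matrix condition (Theorem 1), a guarantee that likelihood ascent lacks (Proposition 1); (2) Among ReLU decoders, we characterize the models in which the truth is never linearly repelling, which yields a characterization of the Gaussian distribution (Theorem 2); (3) We show that essentially arbitrary training dynamics occur next to every model with at least two latent variables (Theorem 3); (4) We show that one extra ReLU output can destabilize joint training while the identifiability conditions of iCaRL remain in force (Theorem 4).

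## 2 Preliminaries

### 2.1 Non-factorized Identifiable Variational Autoencoders

NF-iVAE has latent variables $X\in\mathbb R^n$, observations $O\in\mathbb R^d$, and a pair $U=(Y,E)$ of target and environment:

$$O=f(X)+\epsilon,\qquad p(x\mid u)\propto \mathcal Q(x)\exp\big(\lambda(u)\cdot T(x)\big).\tag{1}$$

The statistic $T:\mathbb R^n\to\mathbb R^k$ consists of a factorized part, implemented as $(x_i,x_i^2)_{i\le n}$, and a ReLU network. ReLU networks are exactly the continuous piecewise affine maps with finitely many polyhedral pieces (Arora et al., 2018). We write $\mathcal R$ for the vector space of scalar ReLU networks with compact support.

We treat each $\lambda(u)$ as a free parameter, fix one value of $u$, and drop it from the notation. Let $p$ be the true prior and let $\eta=\lambda-\lambda^*$ be the parameter error. With $\varphi$ the noise density, the model is

$$p_\eta=\frac{p\,e^{\eta\cdot T}}{\mathcal Z(\eta)},\qquad m_\eta(o)=\int\varphi(o-f(x))\,p_\eta(x)\,dx .\tag{2}$$

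The data have density $m=m_0$. Expectations without a subscript refer to the true model. The decoder is held at its true value until Section 4.4.

### 2.2 Score Matching against the Posterior

Given an encoder $q$, the prior is trained on the score matching loss (Hyvärinen, 2005)

$$\tfrac12\,\mathbb E_{O\sim m}\,\mathbb E_{X\sim q(\cdot\mid O)}\big|\nabla_x\log q(X\mid O)-\nabla_x\log p_\eta(X)\big|^2 ,\tag{3}$$

with $q$ held constant during differentiation. We take $q$ to be the exact current posterior. For standard Gaussian noise, the difference of scores is then $Df(X)^\top(O-f(X))$. In particular, the loss at the truth is $\frac12\mathbb E\|Df(X)\|_F^2>0$.

**Definition 1 (Training field).** The training flow is $\dot\eta=\Psi(\eta)$, where

$$\Psi(\eta)=\int m(o)\,\psi_\eta(o)\,do,\qquad \psi_\eta(o)=\mathbb E_\eta\big[DT(X)\,Df(X)^\top(o-f(X))\mid O=o\big].\tag{4}$$

For scalar functions $g,h$, put

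$$\Gamma h=\mathbb E[h(X)\mid O],\qquad Sg=\mathbb E[\nabla g(X)\cdot Df(X)^\top\epsilon\mid O],\qquad B(g,h)=\mathbb E[Sg\;\Gamma h].$$

Under the assumptions of Section 3, the field $\Psi$ is smooth and

$$\Psi(0)=0,\qquad D\Psi(0)=-B_T,\qquad B_T=\big(B(T_i,T_j)\big)_{i,j}.\tag{5}$$

This is derived in Appendix A.1.

Minimizing (3) exactly after each encoder update gives the iteration $\eta\mapsto\eta+G(\eta)^{-1}\Psi(\eta)$, where $G(\eta)\succ0$ is the Hessian of (3). If $\det B_T<0$, then $PB_T$ has a negative real eigenvalue for every $P\succ0$. The truth is then unstable under every positive definite preconditioner, and under exact minimization.

## 3 Problem Setup

### 3.1 A Motivating Example

**Model 1.** Let $p=N(0,\Lambda^{-1})$ and $f(x)=Fx$, where

$$\Lambda=\begin{pmatrix}18&-9\\-9&18\end{pmatrix},\qquad F^\top F=\begin{pmatrix}22&-61\\-61&172\end{pmatrix}.$$

Appendix A.3 verifies the following.

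- Case 1: for $T=x_1$, the log-likelihood is a strictly concave quadratic, yet $\Psi(\eta)=\eta/30$. Each exact minimization multiplies the error by $31/30$.
- Case 2: for the factorized statistic $T=(x_1,x_2,x_1^2/2,x_2^2/2)$, with the cross term placed in $\mathcal Q$, we have $\det B_T<0$.

Both families are identifiable and well specified. These two properties therefore do not make the truth attracting.

### 3.2 Assumptions on the Decoder

**Assumption 1.** The noise is $N(0,I_d)$. The decoder $f$ is injective and Lipschitz, and is $C^2$ on an open set $\Omega$ of full measure.

Noise of any variance $\sigma^2>0$ is covered by dividing $O$ and $f$ by $\sigma$.

### 3.3 Assumptions on the Prior

**Assumption 2.** The density $p$ is positive, $\log p$ is locally Lipschitz, and $\int p\,e^{c|x|^2}dx<\infty$ for some $c>0$.

We write $s=\nabla\log p$. A statistic $T$ is *admissible* if it is locally Lipschitz, $|DT(x)|\le C(1+|x|)$, and $1,T_1,\dots,T_k$ are linearly independent. Its parameter set is

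$$\mathcal N=\Big\{\eta:\ \int p\,e^{\eta\cdot T+c|x|^2}dx<\infty\ \text{ for some }c>0\Big\}.$$

This is an open convex neighbourhood of $0$. It equals $\mathbb R^k$ when $T$ is Lipschitz, and in particular when $T$ is a ReLU network. Assumptions 1 and 2 hold throughout.

## 4 The Dynamics of Prior Learning

All results in this section are proved in Appendix C.

### 4.1 Converging Globally

Let $e_\eta(o)=\mathbb E_\eta[X\mid o]-\mathbb E[X\mid o]$ be the error in the posterior mean. The posterior mean is the representation that iCaRL passes to its causal discovery phase.

**Theorem 1.** *Let $f$ be affine with linear part $F$, and let $p$ be Gaussian with precision matrix $\Lambda$. Put*

$$J=F^\top F,\qquad K=J^2+\tfrac12(\Lambda J+J\Lambda).$$

*For every admissible $T$ and every $\eta\in\mathcal N$,*

$$\eta\cdot\Psi(\eta)=-\,\mathbb E\big[e_\eta(O)^\top K\,e_\eta(O)\big].\tag{6}$$

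*If $K\succ0$ and $\mathcal N$ contains the ball $\{|\eta|\le|\eta_0|\}$, then the flow started at $\eta_0$ converges to $0$, and*

$$\int_0^\infty\mathbb E|e_{\eta_t}(O)|^2\,dt\le\frac{|\eta_0|^2}{2\lambda_{\min}(K)}.$$

Only the true prior must be Gaussian. The other members of the family may be multimodal, and the bound does not depend on $T$. The condition $K\succ0$ holds if $J$ and $\Lambda$ commute, or if the noise is small enough. The likelihood itself offers no such guarantee.

**Proposition 1.** *Let $n=d=1$, $f(x)=x$ and $p=N(0,1)$. There is $T\in\mathcal R$ for which gradient flow on the population log-likelihood, started at $\eta=3$, stays in $(1,\infty)$.*

### 4.2 Characterizing the Stable Models

Our main result is the converse of Theorem 1.

**Theorem 2.** *Let $f$ be a ReLU network. The following are equivalent.*

*(a) For every nonzero $g\in\mathcal R$, the family with the single statistic $g$ has $\Psi'(0)\le0$.*

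*(b) For every admissible $T$, the error $|\eta_t|$ is nonincreasing along every trajectory.*

*(c) The decoder is affine, the true prior is Gaussian, and $K\succeq0$.*

There is thus no intermediate case. Either training never moves away from the truth in any family, or some one-parameter ReLU family is driven away from it at an exponential rate. For $O=X+\sigma\epsilon$ at any single noise level $\sigma>0$, condition (a) holds if and only if $X$ is Gaussian.

The proof turns (a) into positivity of an operator. Positivity rules out bends in the decoder and forces the score $s$ to extend to an entire map on $\mathbb C^n$. It also bounds the complex flow of that map, so Liouville's theorem makes $s$ affine.

### 4.3 Realizing Arbitrary Dynamics

We now allow any decoder satisfying Assumption 1. Let $\mathcal L(\eta)=\int m\log m_\eta$ be the population log-likelihood.

**Theorem 3.** *Let $n\ge2$, let $T$ be admissible, and let $\mathcal C\subset\mathcal N$ be compact. Let $V$ be any smooth vector field on $\mathbb R^k$ with $V(0)=0$, and let $\varepsilon>0$. There are ReLU networks $g_0:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^k$, supported on a compact set of volume less than $\varepsilon$, such that the family*

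$$\tilde p_\eta\propto p\,\exp\big(g_0+\eta\cdot(T+g)\big)$$

*is identifiable and, with the same decoder and data generated from $\tilde p_0$, satisfies*

$$\sup_{\eta\in\mathcal C}\|\tilde p_\eta-p_\eta\|_{L^1}<\varepsilon,\qquad \|\tilde{\mathcal L}-\mathcal L\|_{C^2(\mathcal C)}<\varepsilon,\qquad \|\tilde\Psi-V\|_{C^2(\mathcal C)}<\varepsilon .$$

Hyperbolic invariant sets persist under small $C^1$ perturbations. Training can therefore have an attracting equilibrium near any prescribed wrong parameter, an attracting cycle if $k\ge2$, or a chaotic invariant set if $k\ge3$. This happens even next to the models of Theorem 1. For a fixed encoder, (3) is a convex quadratic, so these effects come from the feedback through the posterior.

### 4.4 Training the Decoder and the Prior Jointly

Theorem 3 perturbs the true prior. For the models that NF-iVAE was designed for, instability needs no such perturbation.

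**Definition 2 (Kink).** The pair $(f,p)$ has a *kink* if, near some nonempty relatively open subset $\Pi$ of a hyperplane, one of the following holds:

(i) $f$ is affine on each side of $\Pi$, with different linear parts;

(ii) $f$ is $C^2$ with injective derivative, and $s$ has different one-sided limits at each point of $\Pi$.

Suppose that $\log p$ is a smooth function plus a non-affine ReLU network. Then there is a kink whenever the decoder is a smooth immersion or a ReLU network.

Let $\theta\in\mathbb R^q$ collect all existing trainable parameters. Write $f_\theta$ for the decoder and $\pi_\theta$ for the unnormalized prior, with $f_{\theta^*}=f$ and $\pi_{\theta^*}=p$.

**Assumption 3.** Near $\theta^*$, the maps $f_\theta$ have bounded Lipschitz constants. The map $\theta\mapsto(f_\theta(x),\log\pi_\theta(x))$ is $C(1+|x|^2)$-Lipschitz there, and is differentiable at $\theta^*$ for almost every $x$.

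**Theorem 4.** *Let $n\ge2$, let $(f,p)$ have a kink, and let Assumption 3 hold. There is $g\in\mathcal R$ with the following property. In the model with decoder $f_\theta$ and prior proportional to $\pi_\theta e^{\alpha g}$, the score matching update $\dot\alpha$ is differentiable at the truth $(\theta^*,0)$, where*

$$\frac{\partial\dot\alpha}{\partial\alpha}=1,\qquad\frac{\partial\dot\alpha}{\partial\theta}=0.$$

The Jacobian of joint training thus has the eigenvalue $1$, whichever differentiable rule updates $\theta$. If the joint field is $C^1$ and vanishes at the truth, then the truth is unstable.

The enlarged model can also meet the rank condition in Theorem 1 of Lu et al. (2021). Suppose the original model meets it, and choose $k+1$ values of $u$, including ours, with affinely independent $\lambda(u)$. Give $g$ the true coefficient $0$ at these values and $1$ at one further value. The resulting $k+2$ natural parameters are affinely independent, and the update at our value of $u$ is unchanged.

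## 5 Related Work

**Identifiable Latent Variable Models.** NF-iVAE extends the iVAE of Khemakhem et al. (2020). Kivva et al. (2022) obtain identifiability without auxiliary variables from piecewise affine decoders and mixture priors. Manring and Huang (2026) use kinks of the source density to identify analytic decoders. These results describe the parameters that fit the data, whereas we study whether training approaches them.

**Score Matching with Incomplete Data.** Latent energy-based priors were trained by maximum likelihood in Pang et al. (2020), and Schröder et al. (2023) also consider a score matching version. Alternating imputation with an estimating equation is an established scheme (Elashoff and Ryan, 2004). The closest analysis to ours is that of Uehara et al. (2020), who combine imputation with score matching for missing coordinates. Formula (5) is the analogue of their linearization. Their local convergence result requires a spectral radius to be below one, which they describe as hard to prove and support by experiment. Theorem 2 determines when the corresponding instability can be ruled out for all statistics in model (1) with a ReLU decoder.

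Related schemes use diffusion models. Hosseintabar et al. (2025) prove convergence up to the approximation error of each M-step. Modi et al. (2025) prove contraction under Lipschitz stability and conditioning assumptions. Theorem 1 is limited to linear Gaussian truths, but it needs no expressiveness or conditioning assumption on the family, and Theorem 2 shows that this limitation is necessary among ReLU decoders.

**Techniques.** The closability of accretive operators is classical (Kato, 1966). Our use of Liouville's theorem is modelled on the fact that bounded composition operators on Fock space have affine symbols (Carswell et al., 2003). Koehler et al. (2023) show that rapidly oscillating statistics can make score matching statistically inefficient with complete data. We use oscillation to steer its population dynamics. Results on arbitrary dynamics are known for competing species (Smale, 1976) and for learning in games (Andrade et al., 2021).

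## 6 Looking Forward: Beyond ReLU Decoders

We have not classified smooth non-affine decoders. Theorem 3 applies to them, and so does Theorem 4 when there is a kink. We do not know whether condition (a) can hold for such a decoder with a smooth prior.

Our negative results are worst-case statements at the population level. The statistics in Theorems 2–4 depend on the decoder and the noise level, and we do not claim that a typical network is unstable. The results do show that a convergence guarantee for the first phase of iCaRL needs hypotheses beyond identifiability. By Theorem 3, no hypothesis that is open in the likelihood and in total variation can suffice.

## A Derivation

### A.1 Bounds and the Jacobian

Uniformly for $\eta$ in a compact subset of $\mathcal N$, and for all $j\ge0$,

$$m_\eta(o)\ge c\,e^{-|o|^2/2-C|o|},\qquad \mathbb E_\eta[|X|^j\mid o]\le C_j(1+|o|)^j,\qquad \int m(o)\,e^{j|o|}\,do<\infty.\tag{7}$$

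For the first bound, restrict the integral in (2) to the unit ball. For the second, note that $\mathbb E_\eta[e^{c|X|^2}\mid o]\le C/m_\eta(o)\le C'e^{|o|^2}$. Markov's inequality gives $\mathbb P_\eta(c|X|^2>|o|^2+t\mid o)\le C'e^{-t}$, and we integrate this tail. The third bound holds because $f$ is Lipschitz and $p$ has sub-Gaussian tails.

Derivatives of $\psi_\eta(o)$ in $\eta$ are posterior cumulants of functions of polynomial growth. By (7), $\Psi$ is smooth and can be differentiated under the integral. Put $\xi_i=\nabla T_i(X)\cdot Df(X)^\top\epsilon$. Since $\epsilon$ is centred and independent of $X$, we have $\mathbb E\xi_i=\mathbb E[\xi_iT_j]=0$. Hence $\Psi(0)=0$ and

$$\partial_j\Psi_i(0)=\mathbb E\operatorname{Cov}(\xi_i,T_j\mid O)=-B(T_i,T_j).$$

We will also use that the map $\mu\mapsto(f_*\mu)*\varphi$ is injective on finite signed measures. This holds because the Fourier transform of $\varphi$ has no zeros and $f$ is continuous and injective. Consequently $m_\eta$ determines $\eta$, and $\Gamma h=0$ implies $h=0$ almost everywhere.

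### A.2 Affine Decoders and Gaussian Priors

If $f$ is affine, a translation and rotation of the observation space gives $f(x)=(Fx,0)$ with $F$ square and invertible. The last $d-n$ coordinates of $O$ are independent noise, and they enter none of $\psi_\eta$, $\Gamma$ and $S$. We may therefore take $d=n$ and $f(x)=Fx$, without changing $J$.

Suppose also that $p$ is Gaussian. After translating $x$ and $o$, it is centred. Put

$$\Sigma=(\Lambda+J)^{-1},\qquad W=\Sigma F^\top O,\qquad R=\Lambda^{-1}-\Sigma,\qquad M=J\Sigma=\Lambda R .$$

Then $X\mid O\sim N(W,\Sigma)$ and $W\sim N(0,R)$. Moreover,

$$F^\top(O-FX)=\Lambda W-J(X-W).$$

Let $\bar r$ be the convolution of a function $r$ with $N(0,\Sigma)$. Gaussian integration by parts, conditionally on $O$, gives

$$\Gamma r=\bar r(W),\qquad Sr=\Lambda W\cdot\nabla\bar r(W)-\operatorname{tr}\big(M\,\nabla^2\bar r(W)\big).\tag{8}$$

This is valid for every locally Lipschitz $r$ such that $(|r|+|\nabla r|)\,p$ has finite moments of all orders.

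### A.3 Model 1

Here

$$M=\frac1{30}\begin{pmatrix}-1&-10\\5&29\end{pmatrix},\qquad R=\frac1{270}\begin{pmatrix}1&3\\3&16\end{pmatrix}.$$

In Case 1, the posterior mean under $\eta$ is $W+\eta\Sigma(1,0)^\top$. So (4) gives $\Psi(\eta)=-M_{11}\eta=\eta/30$, and $G=1$.

In Case 2, (8) gives $Sx_i=(\Lambda W)_i$ and $S(x_i^2/2)=(\Lambda W)_iW_i-M_{ii}$. By parity, $B_T$ is block diagonal. The linear block is $M$, which has positive determinant. The quadratic block has entries

$$\operatorname{Cov}\big((\Lambda W)_iW_i,\;W_j^2/2\big)=M_{ij}R_{ij}.$$

Its determinant is a positive multiple of $(-1)(464)-(-30)(15)=-14$.

## B Definitions and Lemmas for ReLU Statistics

Let $\mathcal H=L^2(m)$, with real scalars. For $z\in\mathbb C^d$ define

$$\kappa_z(o)=(2\pi)^{-d/2}\,e^{-(o-z)\cdot(o-z)/2}\big/m(o),$$

where the dot product is bilinear. By the first bound in (7), $z\mapsto\kappa_z$ is an entire map into the complexification of $\mathcal H$, and $\|\kappa_z\|\le Ce^{C|z|^2}$. For compactly supported Lipschitz $g$,

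$$\Gamma g=\int p\,g\,\kappa_{f(x)}\,dx,\qquad Sg=\int p\,\nabla g\cdot\nabla_x\kappa_{f(x)}\,dx.\tag{9}$$

Let $\mathcal H_0$ be the closed span of the vectors $\kappa_{f(x)}$, and define the closed subspace

$$\mathcal G=\overline{\{(\Gamma g,Sg):g\in\mathcal R\}}\subset\mathcal H_0\times\mathcal H_0 .$$

Jensen's inequality gives $\|\Gamma g\|\le\|g\|_{L^2(p)}$ and $\|Sg\|\le\operatorname{Lip}(f)\|\nabla g\|_{L^2(p)}$. Interpolation on fine regular triangulations therefore shows that $(\Gamma g,Sg)\in\mathcal G$ for every $g\in C_c^\infty$. A cutoff extends this to linear $g$.

Let $L=\Delta+s\cdot\nabla$, acting on the variable $x$.

**Lemma 1.** *For almost every $x$, we have $(\kappa_{f(x)},-L\kappa_{f(x)})\in\mathcal G$. In particular, the first projection of $\mathcal G$ is dense in $\mathcal H_0$.*

*Proof.* For $g\in C_c^\infty(\Omega)$, integration by parts in (9) gives $Sg=-\int p\,g\,L\kappa_{f(x)}\,dx$. Let $x_0\in\Omega$ be a Lebesgue point of the locally bounded function $s$. Take $g$ to be a mollifier at $x_0$, divided by $p(x_0)$, and let its radius tend to zero. The density statement follows from the continuity of $x\mapsto\kappa_{f(x)}$. ∎

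**Lemma 2.** *If $(f,p)$ has a kink, then $\Xi=\{\xi:(0,\xi)\in\mathcal G\}$ is nonzero. If also $n\ge2$, then $\Xi$ is infinite-dimensional.*

*Proof.* Fix $x\in\Pi$. Approach $x$ from each side through points where Lemma 1 holds. Pass to subsequences along which $s$ converges, with limits $s_\pm$. Subtracting the two limiting pairs shows that $D_x\kappa_z|_{z=f(x)}\in\Xi$, where $D_x$ is a differential operator in $z$ with constant coefficients. We check that $D_x\ne0$.

In case (ii), $D_x=\big(Df(x)(s_+-s_-)\big)\cdot\nabla_z$, which is nonzero.

In case (i), let $F_\pm$ be the two linear parts and $\nu$ the unit normal of $\Pi$. By continuity, $F_+=F_-$ on $\nu^\perp$. The second-order part of $D_x$ therefore has coefficient matrix

$$F_+F_+^\top-F_-F_-^\top=(F_+\nu)(F_+\nu)^\top-(F_-\nu)(F_-\nu)^\top .$$

This vanishes only if $F_+\nu=\pm F_-\nu$. The plus sign gives $F_+=F_-$. The minus sign gives $f(x+t\nu)=f(x-t\nu)$ for small $t$. Both are excluded.

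The Fourier transform of $m\,D_x\kappa_z|_{z=f(x)}$ is $e^{-|\omega|^2/2}e^{i\omega\cdot f(x)}$ times a nonzero polynomial. Such functions are linearly independent for distinct values of $f(x)$. Since $f$ is injective, and $\Pi$ is infinite when $n\ge2$, both claims follow. ∎

## C Proofs

### C.1 Proof of Theorem 1

We use the notation of Appendix A.2. Let $r=p_\eta/p$ and $\ell=\log\bar r$, so that $\ell(W)=\log(m_\eta/m)(O)$. Since $\nabla r=r\,DT^\top\eta$, formulas (4) and (8) give

$$\eta\cdot\psi_\eta=\frac{Sr}{\Gamma r}=\Lambda W\cdot\nabla\ell-\operatorname{tr}(M\nabla^2\ell)-\nabla\ell^\top M\,\nabla\ell ,\tag{10}$$

with the derivatives evaluated at $W$. Differentiating the Gaussian convolution gives

$$\nabla\ell=\Sigma^{-1}e_\eta(O),\qquad \nabla^2\ell=\Sigma^{-1}\operatorname{Cov}_\eta(X\mid O)\,\Sigma^{-1}-\Sigma^{-1}.$$

Both grow at most polynomially, by (7). We may therefore integrate by parts with respect to $W\sim N(0,R)$:

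$$\mathbb E[\Lambda W\cdot\nabla\ell]=\mathbb E\operatorname{tr}(\Lambda R\,\nabla^2\ell)=\mathbb E\operatorname{tr}(M\nabla^2\ell).$$

The first two terms of (10) thus cancel in expectation. For the last term, $\nabla\ell^\top M\nabla\ell=e_\eta^\top(\Lambda+J)J\,e_\eta=e_\eta^\top Ke_\eta$. This proves (6).

Now let $K\succ0$. If the right side of (6) vanishes, then $\ell$ is constant. Hence $m_\eta=m$ and $\eta=0$. So $|\eta|^2/2$ is a strict Lyapunov function on the compact ball $\{|\eta|\le|\eta_0|\}$, and the flow converges to $0$. Integrating (6) in time gives the stated bound. ∎

### C.2 Proof of Proposition 1

Let $\chi$ be a tent function of height $1$. For a large integer $b$, take $\tau_b\in\mathcal R$ with values in $[0,b]$ that is $1/b$-periodic on $[-b,b]$ and zero elsewhere. We require it to equal $b$ on a fraction $e^{-2b}$ of each period, and to vanish outside a fraction $2e^{-2b}$. Put $T=\max(\chi,\tau_b)$ and let $b\to\infty$.

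At $\eta=1$, we have $\int p\,|e^T-e^\chi|\le Ce^{-b}$. Thus $p_1$ converges in $L^1$ to a density different from $p$. By Appendix A.1 and Pinsker's inequality, $\mathrm{KL}(m\|m_1)$ stays bounded away from zero.

At $\eta=3$, we have $|e^{3T}-e^{3\tau_b}|\le e^3$, while the average $a_b$ of $e^{3\tau_b}$ over a period is at least $e^b$. A Riemann sum argument shows that $p\,e^{3T}/a_b\to p$ weakly, with convergence of total mass. Hence $m_3\to m$ pointwise, and $ce^{-o^2}\le m_3(o)\le1$ uniformly for large $b$. Dominated convergence gives $\mathrm{KL}(m\|m_3)\to0$.

For large $b$ we thus have $\mathcal L(3)>\mathcal L(1)$. A continuous path from $3$ along which $\mathcal L$ does not decrease cannot reach $1$. ∎

### C.3 Proof of Theorem 2

Identity (6) shows that (c) implies (b). Clearly (b) implies (a). Assume (a). By (5) and continuity,

$$\langle\gamma,\beta\rangle\ge0\qquad\text{for all }(\gamma,\beta)\in\mathcal G.\tag{11}$$

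We prove (c) in five steps.

**Step I. The decoder is affine.** Let $\xi\in\Xi$ and $(\gamma,\beta)\in\mathcal G$. By (11), $\langle\gamma,\beta+t\xi\rangle\ge0$ for all real $t$, so $\langle\gamma,\xi\rangle=0$. The vectors $\gamma$ are dense in $\mathcal H_0$, which contains $\xi$. Hence $\Xi=\{0\}$, and by Lemma 2 there is no kink. The linear parts of $f$ therefore agree across every facet of its polyhedral subdivision, so $f$ is affine.

By Appendix A.2 we may take $d=n$ and $f(x)=Fx$. In the coordinate $v=Fx$,

$$L=\operatorname{tr}(a\nabla^2)+b(v)\cdot\nabla,\qquad a=FF^\top,\qquad b(v)=F\,s(F^{-1}v).$$

**Step II. The drift $b$ extends to an entire map.** For $h\in\mathcal H$, define the entire function $\hat h(z)=\int h\,\kappa_z\,m$. If $\hat h$ vanishes on $\mathbb R^n$, then it vanishes on $i\mathbb R^n$. The Fourier transform of $h\varphi$ is then zero, so $h=0$. Thus $\mathcal H_0=\mathcal H$.

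Since $\Xi=\{0\}$, the space $\mathcal G$ is the graph of a closed, densely defined operator $A$ on $\mathcal H$. Its adjoint $A^*$ is therefore densely defined. For $h$ in the domain of $A^*$, Lemma 1 gives

$$b\cdot\nabla\hat h=-\widehat{A^*h}-\operatorname{tr}(a\nabla^2\hat h)\qquad\text{almost everywhere on }\mathbb R^n.\tag{12}$$

The right side is entire.

Fix $z_0\in\mathbb C^n$. The functions $\partial_j\kappa_{z_0}=(o-z_0)_j\,\kappa_{z_0}$ are linearly independent over $\mathbb C$. By density, there are $h_1,\dots,h_n$ in the domain of $A^*$ such that the entire function $Q=\det(\partial_j\hat h_i)$ is nonzero at $z_0$. Cramer's rule applied to (12) gives an entire map $P$ with $Qb=P$ almost everywhere on $\mathbb R^n$.

Two such pairs satisfy $QP'=Q'P$ on $\mathbb R^n$, and hence on $\mathbb C^n$. The quotients $P/Q$ therefore patch together to an entire map that equals $b$ almost everywhere on $\mathbb R^n$. We also call it $b$.

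**Step III. Positivity at complex points.** The map $z\mapsto(\kappa_z,-L\kappa_z)$ is now entire. For almost every real $z$, it takes values in the complexification of $\mathcal G$, which is a closed subspace. By the identity theorem, it does so for all $z\in\mathbb C^n$. Applying (11) to its real and imaginary parts gives

$$\operatorname{Re}\int (L\kappa_z)\,\overline{\kappa_z}\,m\le0.\tag{13}$$

Write $z=v+iy$ and $\Phi(z)=\log\|\kappa_z\|^2$. Since $|\kappa_z|^2=e^{|y|^2}\kappa_v^2$, we have $\Phi(z)=|y|^2+\Phi(v)$. The Cauchy–Schwarz inequality gives

$$\|\kappa_v\|^2\ge1,\qquad \|\kappa_v\|^2\ge\frac{\mathbb P(|\epsilon|\le1)^2}{\mathbb P(|O-v|\le1)} .$$

The last expression tends to infinity with $|v|$. Together with the bound on $\|\kappa_z\|$ in Appendix B, this yields

$$|y|^2\le\Phi(z)\le C(1+|z|^2),\qquad \Phi(z)\to\infty\ \text{ as }|z|\to\infty.\tag{14}$$

Next,

$$\operatorname{tr}(a\nabla^2\kappa_z)=\big((o-z)^\top a\,(o-z)-\operatorname{tr}a\big)\kappa_z .$$

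The real part of the factor in parentheses is at least $-y^\top ay-\operatorname{tr}a$. Also, the Wirtinger gradient of $\Phi$ is $\partial_z\Phi=\|\kappa_z\|^{-2}\int\nabla\kappa_z\,\overline{\kappa_z}\,m$. Dividing (13) by $\|\kappa_z\|^2$, we obtain

$$\operatorname{Re}\big(b(z)\cdot\partial_z\Phi(z)\big)\le y^\top ay+\operatorname{tr}a\le(\operatorname{tr}a)\,(1+\Phi(z)).\tag{15}$$

**Step IV. The prior is Gaussian.** Let $z_t$ solve $\dot z_t=b(z_t)$ in $\mathbb C^n$ with initial value $z$. By (15),

$$\frac{d}{dt}\Phi(z_t)=2\operatorname{Re}(b\cdot\partial_z\Phi)(z_t)\le2(\operatorname{tr}a)(1+\Phi(z_t)).$$

By Grönwall's inequality and (14), the solution exists for all $t\ge0$ and satisfies

$$|\operatorname{Im}z_t|^2\le C_t(1+|z|^2).$$

Solutions of a holomorphic differential equation depend holomorphically on their initial values, so $z\mapsto z_t$ is entire. Its imaginary part is harmonic on $\mathbb R^{2n}$ and grows at most linearly. By Liouville's theorem, that imaginary part is affine. The Cauchy–Riemann equations then show that $z\mapsto z_t$ is affine.

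It follows that $b(z)=\lim_{t\downarrow0}(z_t-z)/t$ is affine. Thus $s$ is affine almost everywhere, and $\log p$ is quadratic. Since $p$ is integrable, it is a nondegenerate Gaussian.

**Step V. The matrix condition.** Fix $w\in\mathbb R^n$ and let $g(x)=(\Sigma^{-1}w)\cdot x$. By (8),

$$B(g,g)=w^\top\Sigma^{-1}M\,\Sigma^{-1}w=w^\top Kw .$$

This is nonnegative by (11). Hence $K\succeq0$. ∎

### C.4 Proof of Theorem 3

The proof has two parts. Part I shows that localized oscillations add certain fields to $\Psi$. Part II shows that these fields are dense among those vanishing at $0$.

For $x\in\Omega$ and a unit vector $\nu$, define

$$\rho_\eta(x)=\int\varphi(o-f(x))\,\frac{m(o)}{m_\eta(o)}\,do,\qquad A_{x,\nu}(\eta)=\frac{\partial_\nu\rho_\eta(x)}{\mathcal Z(\eta)} .$$

By (7), $\rho_\eta(x)$ is a smooth function of $(\eta,f(x))$.

#### Part I

Fix distinct points $x_1,\dots,x_N\in\Omega$, unit vectors $\nu_j\in\mathbb R^n$, and vectors $b_j,c_j\in\mathbb R^k$. We construct perturbations for which

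$$\tilde\Psi\longrightarrow\Psi+\sum_{j=1}^N c_j\,e^{\eta\cdot b_j}A_{x_j,\nu_j}(\eta)\qquad\text{in }C^2(\mathcal C).\tag{16}$$

**Step I. Construction.** Take smooth functions $\zeta,\chi$ supported in the unit ball, with $\zeta\ge0$, $\zeta\not\equiv0$, and $\chi=1$ on the support of $\zeta$. Put

$$I=\int\frac1{2\pi}\int_0^{2\pi}\zeta(y)\cos t\;e^{\zeta(y)\cos t}\,dt\,dy .$$

Pairing $t$ with $t+\pi$ shows that $I>0$.

For small $h>0$, the balls of radius $h$ around the $x_j$ are disjoint subsets of $\Omega$. In the $j$th ball, write $y=(x-x_j)/h$ and $t=h^{-n}\,\nu_j\cdot y$, and set

$$g_0=\zeta(y)\cos t,\qquad g=\big(b_j-T(x_j)\big)\chi(y)+\frac{h\,c_j}{I\,p(x_j)}\,\zeta(y)\sin t .$$

Both functions are zero outside the balls. They are bounded uniformly in $h$, and in the $j$th ball

$$Dg=\frac{h^{-n}\,\zeta(y)\cos t}{I\,p(x_j)}\;c_j\nu_j^\top+\text{a remainder bounded by }C/h.\tag{17}$$

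The main term has bounded $L^1$ norm. The remainder has $L^1$ norm at most $Ch^{n-1}$, which tends to zero because $n\ge2$.

**Step II. Limits for fixed $o$.** The perturbations are bounded and their supports shrink. Hence $\tilde p_\eta\to p_\eta$ in $L^1$ and $\tilde m_\eta(o)\to m_\eta(o)$. The function $\tilde\psi_\eta(o)$ is a ratio whose denominator tends to $\mathcal Z(\eta)m_\eta(o)$ and whose numerator is

$$\int p\,e^{g_0+\eta\cdot(T+g)}\,(DT+Dg)\,\nabla_x\varphi(o-f(x))\,dx .$$

The term with $DT$ converges to its unperturbed value. In the term with $Dg$, insert (17) and change variables to $y$. On the support of $\zeta$, we have $T+g\to b_j$ uniformly. Periodic averaging gives $\int\zeta\cos t\,e^{\zeta\cos t}\,dy\to I$. Therefore

$$\tilde\psi_\eta(o)\longrightarrow\psi_\eta(o)+\sum_jc_j\,e^{\eta\cdot b_j}\,\frac{\partial_{\nu_j}[\varphi(o-f(x))]_{x=x_j}}{\mathcal Z(\eta)\,m_\eta(o)} .$$

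Differentiating the numerator or denominator in $\eta$ only inserts factors of $T+g$. These limits therefore hold uniformly on $\mathcal C$, together with two derivatives in $\eta$.

**Step III. Integration over $o$.** Uniformly in $h$, we have $\tilde m_0\le Cm$ and $\tilde p_\eta(x\mid o)\le Cp_\eta(x\mid o)$. On a fixed compact set containing the balls, (7) gives $p_\eta(x\mid o)\le Ce^{C|o|}$. Since $\|Dg\|_{L^1}$ is bounded, $\tilde\psi_\eta(o)$ and its first two derivatives in $\eta$ are bounded by $Ce^{C|o|}$. By (7), the same bound holds for $\log\tilde m_\eta(o)$ and its derivatives. Dominated convergence now gives (16), and also $\tilde{\mathcal L}\to\mathcal L$ in $C^2(\mathcal C)$.

For fixed small $h$, replace $g_0$ and $g$ by their interpolants on a fine regular triangulation. These are ReLU networks that converge uniformly together with their gradients, and whose supports are only slightly larger. The same domination shows that all the quantities above change arbitrarily little.

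Finally, the covariance matrix of $T+g$ under $p$ is close to that of $T$, so it is nonsingular. Thus $T+g$ is admissible, and the new family is identifiable by Appendix A.1.

#### Part II

It remains to approximate $V-\Psi$ by sums of the form appearing in (16). Since $A_{x,\nu}$ depends continuously on $x\in\Omega$ in $C^2(\mathcal C)$, we may drop the requirement that the $x_j$ be distinct. The $C^2$ closure of the span of the functions $e^{\eta\cdot b}$ contains all polynomials, and hence all smooth functions. It therefore suffices to write, near $\mathcal C$,

$$V-\Psi=\sum_j V_j\,A_{x_j,\nu_j}\tag{18}$$

with finitely many smooth vector fields $V_j$. By a partition of unity, it is enough to do this locally.

**Step I. Near $\eta\ne0$.** We only need one function $A_{x,\nu}$ that is nonzero at $\eta$, since we can then divide by it. If there is none, the locally Lipschitz function $\rho_\eta$ has zero gradient almost everywhere, so it is constant. Integrating against $p_\eta$ shows that the constant is $1$. Integrating against $p$ then gives $\int m^2/m_\eta=1$, that is,

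$$\int\frac{(m-m_\eta)^2}{m_\eta}=0 .$$

This forces $\eta=0$, a contradiction.

**Step II. Near $\eta=0$.** Since $\rho_0\equiv1$, every $A_{x,\nu}$ vanishes at $0$. We claim that their gradients at $0$ span $\mathbb R^k$.

Let $\delta$ be orthogonal to all these gradients, and put $\tau=\delta\cdot(T-\mathbb ET)$. The derivative of $\rho_\eta(x)$ at $\eta=0$ in the direction $\delta$ is $-\langle\kappa_{f(x)},\Gamma\tau\rangle$. By the choice of $\delta$, this locally Lipschitz function of $x$ is constant. Integrating it against $p\tau$, which has integral zero, gives $\|\Gamma\tau\|^2=0$. Hence $\tau=0$ and $\delta=0$.

So $k$ of the functions $A_{x,\nu}$ form a local coordinate system centred at $0$. The field $V-\Psi$ vanishes at $0$, and Taylor's formula with integral remainder in these coordinates gives (18). ∎

### C.5 Proof of Theorem 4

**Step I. Linearization.** Fix $g\in\mathcal R$. Write $\vartheta=(\theta,\alpha)$ and $\vartheta^*=(\theta^*,0)$, and let $m_\vartheta$ be the density of $O$ in the enlarged model.

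For almost every $x$, the map

$$\vartheta\mapsto\pi_\theta(x)\,e^{\alpha g(x)}\,\varphi(\cdot-f_\theta(x))\in L^1\big((1+|o|)\,do\big)$$

is differentiable at $\vartheta^*$. By Assumption 3, its difference quotients are bounded by a polynomial in $|x|$ times $p(x)e^{C|\vartheta-\vartheta^*|(1+|x|^2)}$. By Assumption 2, this has an integrable majorant near $\vartheta^*$.

Hence $m_\vartheta$ is differentiable at $\vartheta^*$ in the same weighted space. Its derivative in $\alpha$ is $m\,(\Gamma g-\mathbb Eg)$. Its derivative in $\theta_i$ is $m\,\ell_i$, where $\ell_i$ is the conditional expectation, given $O$, of the score of $(X,O)$ for $\theta_i$. That score has finite variance, so $\ell_i\in\mathcal H$. The functions $\ell_i$ do not depend on $g$.

The update is $\dot\alpha=\int m\,\psi_\vartheta$, where

$$\psi_\vartheta(o)=\mathbb E_\vartheta\big[\nabla g(X)\cdot Df_\theta(X)^\top(o-f_\theta(X))\mid O=o\big].$$

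Since $g$ has compact support, $|\psi_\vartheta(o)|\le C(1+|o|)$. Also $\psi_\vartheta\to Sg$ pointwise as $\vartheta\to\vartheta^*$. Indeed, on the support of $g$, the derivatives $Df_\theta$ converge weak-$*$ in $L^\infty$, and all other factors converge uniformly.

The noise is centred, so $\int m_\vartheta\psi_\vartheta=0$ and $\dot\alpha=\int(m-m_\vartheta)\,\psi_\vartheta$. It follows that $\dot\alpha$ is differentiable at $\vartheta^*$, with

$$\frac{\partial\dot\alpha}{\partial\alpha}=-B(g,g),\qquad\frac{\partial\dot\alpha}{\partial\theta_i}=-\langle Sg,\ell_i\rangle.\tag{19}$$

**Step II. Choice of $g$.** By Lemma 2, there are orthonormal vectors $\xi_0,\dots,\xi_q\in\Xi$. By Lemma 1, the first projection of $\mathcal G$ is a dense subspace of $\mathcal H_0$. Its image under $\gamma\mapsto(\langle\gamma,\xi_j\rangle)_j$ is therefore all of $\mathbb R^{q+1}$. Choose $(\gamma_i,\beta_i)\in\mathcal G$ with $\langle\gamma_i,\xi_j\rangle=\delta_{ij}$.

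For every $t$, the pairs $(\gamma_i,\beta_i-t\xi_i)$ lie in $\mathcal G$, and

$$\langle\beta_i-t\xi_i,\gamma_j\rangle=\langle\beta_i,\gamma_j\rangle-t\,\delta_{ij}.$$

For large $t$, this matrix has a negative definite symmetric part. Approximating the pairs gives $g_0,\dots,g_q\in\mathcal R$ such that $B(g,g)<0$ for every nontrivial linear combination $g$ of them.

Since there are $q+1$ coefficients, some nontrivial combination satisfies the $q$ linear equations $\langle Sg,\ell_i\rangle=0$. Rescale it so that $B(g,g)=-1$. Substituting it into (19) proves the theorem. ∎
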